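\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{The Vulnerability of Linear Gaussian Cyber-Physical Systems under Stealthy Feedback Attacks: Exact Conditions and Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when a stationary linear control loop with nondegenerate Gaussian noise can be destabilized, through given sensors and actuators, by an attack that no detector can notice. The attack may be nonlinear and randomized, and may use causal feedback from any given finite-dimensional linear observation of the loop. Sui, Mo, Marelli, Sun and Fu characterized vulnerability to attacks whose effect on the residue is zero or bounded. We give the necessary and sufficient condition for attacks that leave the probability law of the operator's data exactly unchanged: either the attack channel is not invertible, or its zero dynamics is unstable on a computable subspace that depends on the noise statistics and on what the attacker observes. If a total variation distance $\epsilon\in(0,1)$ is tolerated, the whole zero dynamics takes the place of this subspace. For an invertible channel we also find the worst-case error at every time up to constant factors, in both cases and under the bounded-residue constraint, and we bound the performance loss in the directions that law-preserving attacks cannot destabilize. Examples show that the three growth rates can all be different.
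\end{abstract}

\section{Introduction}
A Cyber-Physical System (CPS) closes its control loop over a network, and an intruder on that network can read and alter measurements and commands. The operator can respond only to what shows up in the received data. A basic design question is therefore which systems can be destabilized by an attack that does not show up there.

For noiseless linear systems, undetectable attacks are described by the zero dynamics \cite{Pasqualetti2013,Teixeira2015}. For noisy systems, Mo and Sinopoli \cite{Mo2010} characterized the sensor attacks that cause an unbounded error while changing the residue by a bounded amount; see also \cite{Hu2018}, and \cite{Zhang2020} for changes that vanish asymptotically. Sui \emph{et al.} \cite{Sui2021} settled the case of joint sensor and actuator attacks. By their Theorem~1, an attack with no effect on the residue can destabilize the system exactly when the attack channel is not invertible. Their Theorem~2 treats a bounded effect, for which the criterion is a reachable unstable mode of the zero dynamics. Sun \emph{et al.} \cite{Sun2022} extended it to lifted systems and general performance outputs.

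These criteria compare the attacked residue with the healthy residue for the same noise realization. The operator never sees the latter, and can only test whether the data have the right probability law. Bai \emph{et al.} \cite{Bai2017} defined stealthiness in this way and bounded the effect of actuator attacks on plants without invariant zeros. Marelli \emph{et al.} \cite{Marelli2020} studied the corresponding detection problem. Khazraei and Pajic \cite{Khazraei2023} gave sufficient conditions, also for nonlinear plants, for destabilizing sensor attacks that give every detector an advantage of at most $\epsilon>0$. Related work concerns securable subspaces \cite{Satchidanandan2018} and likelihood-based attack design \cite{Zhou2026}.

With feedback, the law of the data can be preserved exactly although the residue changes. Guo \emph{et al.} \cite{Guo2017,Guo2019} optimized linear transformations of the Kalman innovation, such as a change of sign, with and without side information. Non-Gaussian innovations are considered in \cite{Mairaj2026}. When some sensors are secure, however, the forged data must remain statistically consistent with the past and the future of data that the attacker cannot overwrite. To our knowledge, no necessary and sufficient condition for destabilization is known in this situation.

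In this paper, we take the loop and the attack channels of \cite{Sui2021}, assume stationary operation and nondegenerate Gaussian noise, and allow all causal attacks based on a given linear observation. The contributions are threefold.

1) We give the necessary and sufficient condition for destabilization by a law-preserving attack. For an attacker that observes nothing, it reduces to \cite[Theorem~1]{Sui2021}. In general it can differ from both criteria of \cite{Sui2021}. The key step shows that every law-preserving attack, however nonlinear, is a random combination of certain explicit deterministic inputs.

2) For an invertible channel, we strengthen the bounded/unbounded alternative of \cite[Theorem~2]{Sui2021} to matching upper and lower bounds at every time. We obtain such bounds for bounded residues, for a total variation distance $\epsilon\in(0,1)$, and for $\epsilon=0$.

3) For law-preserving attacks on an invertible channel, we give a performance bound with the best possible constant. We also identify the worst attack when the attacker observes exactly the operator's data.

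Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:class} defines stealthiness, vulnerability and the zero dynamics. Sections~\ref{sec:strict} and~\ref{sec:vul} treat $\epsilon=0$ and $\epsilon>0$, respectively. Section~\ref{sec:bound} contains the performance bound, Section~\ref{sec:ex} the examples, and Section~\ref{sec:con} the conclusion. Three proofs are deferred to the appendices.

\section{Problem Formulation}\label{sec:problem}
\subsection{System Model}
For $t\in\mathbb Z$, the plant, the estimator and the controller are
\begin{gather*}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\\
z_t=y_t-C\bar x_t,\qquad \hat x_t=\bar x_t+Kz_t,\qquad u_t=L\hat x_t,\qquad \bar x_{t+1}=A\hat x_t+Bu_t,
\end{gather*}
where $x_t\in\mathbb R^n$ and $z_t$ is the residue. The noises $w$ and $v$ are independent, white and zero-mean Gaussian, with covariances $\Sigma_w\succ0$ and $\Sigma_v\succ0$. A matrix is called stable if its spectral radius is less than one, and unstable otherwise. The only requirement on the gains is that $A+BL$ and $A-KCA$ be stable. The healthy loop is in its stationary regime.

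The prediction error $q_t=x_t-\bar x_t$ satisfies
\begin{equation}\label{eq:q}
q_{t+1}=Aq_t-AKz_t+w_t,\qquad z_t=Cq_t+v_t,
\end{equation}
and the estimation error is $e_t=x_t-\hat x_t=q_t-Kz_t$. The matrix $A-AKC$ is stable, having the same eigenvalues as $A-KCA$. Since $\hat x_t=(A+BL)\hat x_{t-1}+Kz_t$, all of the operator's signals $\hat x,\bar x,u,y$ are stable causal filters of $z$. We therefore regard $z$ as the operator's data.

\subsection{Attack Model}
From time $0$ on, the attacker adds $B^au^a_t$ to the state equation and $\Gamma^ay^a_t$ to the measurement. The matrices $B^a$ and $\Gamma^a$ have full column rank, and either may be absent. We write $a_t=(u^a_t,y^a_t)$. A prime marks a variable of the attacked loop, and $\Delta$ its difference from the healthy loop with the same noise. Then $\Delta e_t=\Delta q_t-K\Delta z_t$ and
\begin{equation}\label{eq:dq}
\Delta q_{t+1}=A\Delta q_t-AK\Delta z_t+B^au^a_t,\qquad \Delta z_t=C\Delta q_t+\Gamma^ay^a_t .
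\end{equation}
An \emph{input} is a deterministic sequence $b=(u^a_t,y^a_t)_{t\in\mathbb Z}$ that vanishes before some time. We denote by $\Delta q(b)$ and $\Delta z(b)$ the response of \eqref{eq:dq} to $b$, starting from rest.

Let $\omega_t$ be the standard Gaussian white noise that collects $\Sigma_w^{-1/2}w_{t-1}$, $\Sigma_v^{-1/2}v_t$ and finitely many further noises, such as those of the attacker's own sensors. A signal is \emph{rational} if it is the stationary output of a stable, causal, finite-dimensional linear time-invariant filter driven by $\omega$. The attacker's \emph{observation} of the healthy loop is an arbitrary fixed rational signal $s$. It may be zero, or contain any subset of the measurements, delayed controller signals, private measurements, or the state.

In the attacked loop, the reading taken just before $a_t$ is injected equals $s_t$ plus a known linear function of $a_0,\dots,a_{t-1}$, which the attacker can subtract. Accordingly, an \emph{attack} is any random sequence $a$, zero for $t<0$, such that $a_t$ is a measurable function of $(s_k)_{k\le t}$ and of a private random element independent of $\omega$. No linearity or integrability is assumed.

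Throughout, $\kappa$ is a positive constant that may change from line to line. We write $f_T\asymp g_T$ if $f_T/g_T$ lies between two positive constants for all $T\ge1$. Constants never depend on $T$ or on the attack being bounded.

\section{Classifications for Systems and Attacks}\label{sec:class}
We use the detector-independent notions of \cite{Bai2017} for $\epsilon=0$ and of \cite{Khazraei2023} for $\epsilon>0$.

\begin{defn}
Let $0\le\epsilon<1$. An attack is \emph{$\epsilon$-stealthy} if
$|\mathbb P(z'\in S)-\mathbb P(z\in S)|\le\epsilon$ for every measurable set $S$ of sequences indexed by $\mathbb Z$. The system is \emph{$\epsilon$-vulnerable} if some $\epsilon$-stealthy attack makes $\|\Delta e_t\|\to\infty$ in probability. For $\epsilon=0$ we say \emph{strictly stealthy} and \emph{strictly vulnerable}.
\end{defn}

Thus, for any detector and any horizon, the detection probability exceeds the false alarm probability by at most $\epsilon$. In \cite{Sui2021}, ``strictly stealthy'' has the narrower meaning $\Delta z=0$.

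\begin{defn}
For $0\le\epsilon<p<1$ and $\delta>0$, the \emph{worst-case errors} at time $T$ are
\begin{align*}
J_T(\epsilon,p)&=\sup\{r\ge0:\ \mathbb P(\|\Delta e_T\|\ge r)\ge p\text{ for some $\epsilon$-stealthy attack}\},\\
J^{\rm res}_T(\delta)&=\sup\{\|\Delta e_T\|:\ \text{the attack is deterministic and }\|\Delta z_t\|\le\delta\text{ for all }t\}.
\end{align*}
\end{defn}

The second quantity corresponds to the stealthy attacks of \cite{Sui2021}. We require $p>\epsilon$ because the attacker can act arbitrarily on an event of probability $\epsilon$. If $J_T(\epsilon,p)$ is bounded in $T$, the system is not $\epsilon$-vulnerable.

Systems will be classified by their zero dynamics. Let $\cV$ be the subspace of all $d_0$ for which the equations
\begin{equation}\label{eq:zero}
d_{k+1}=Ad_k+B^au^a_k,\qquad Cd_k+\Gamma^ay^a_k=0
\end{equation}
can be satisfied for all $k\ge0$. It is enough to satisfy them for $0\le k<n$. Indeed, the decreasing recursion $\cV_0=\mathbb R^n$, $\cV_{j+1}=C^{-1}(\im\Gamma^a)\cap A^{-1}(\cV_j+\im B^a)$, where inverses denote preimages, stops at $\cV_n=\cV$ \cite{Trentelman2001}.

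\begin{defn}
The system is \emph{invertible} if $\cV\cap\im B^a=\{0\}$. Its \emph{zero dynamics} is then the unique linear map $Z:\cV\to\cV$ with $Zd-Ad\in\im B^a$ for all $d\in\cV$.
\end{defn}

For an invertible system, the state trajectories of \eqref{eq:zero} on $k\ge0$ are exactly $d_k=Z^kd_0$ with $d_0\in\cV$. The non-invertible case is covered by \cite[Theorem~1]{Sui2021}, which we recall in the form we need.

\begin{prop}\label{prop:noninv}
If the system is not invertible, some deterministic attack has $\Delta z=0$ and $\|\Delta e_t\|\to\infty$. Moreover, $J_T(\epsilon,p)=J_T^{\rm res}(\delta)=\infty$ for all $T\ge1$.
\end{prop}
\begin{proof}
When $\Delta z=0$, \eqref{eq:dq} becomes \eqref{eq:zero} and $\Delta e=\Delta q$. The possible successors in $\cV$ of a state in $\cV$ form a coset of the nonzero space $\cV\cap\im B^a$. Each successive state can therefore be made as large as we wish.
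\end{proof}

Up to the end of Section~\ref{sec:bound}, all lemmas concern invertible systems. The first is the classical inversion with delay.

\begin{lem}\label{lem:inv}
1) If $\Delta z_k(b)=0$ for $t\le k\le t+n$, then $\Delta q_t(b)\in\cV$ and $\Delta q_{t+1}(b)=Z\Delta q_t(b)$.

2) For inputs that vanish before time $0$, $b_t$ is a linear function of $\Delta z_0(b),\dots,\Delta z_{t+n}(b)$. In particular, every input $b$ is determined by $\Delta z(b)$.
\end{lem}
\begin{proof}
In 1), $\Delta q$ satisfies \eqref{eq:zero} for $n+1$ steps, so both $\Delta q_t$ and $\Delta q_{t+1}$ lie in $\cV$, and $\Delta q_{t+1}-A\Delta q_t\in\im B^a$. For 2), suppose that $\Delta z_0=\dots=\Delta z_{t+n}=0$. By 1), $\Delta q_0=\dots=\Delta q_{t+1}=0$. Then \eqref{eq:dq} and the rank assumptions give $b_t=0$. Hence $b\mapsto b_t$ factors through $(\Delta z_0,\dots,\Delta z_{t+n})$.
\end{proof}

The next lemma turns a statement like Lemma~\ref{lem:inv}.1 into a formula.

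\begin{lem}\label{lem:prop}
Let $\cX\subseteq\cV$ be a $Z$-invariant subspace. Consider a linear space of sequences $(r_t,\chi_t)_{t\in\mathbb Z}$ in $\mathbb R^n\times\mathbb R^N$ that is closed under time shifts. Suppose that, in this space, $\chi_t=0$ implies $r_t\in\cX$ and $r_{t+1}=Zr_t$. Then there are matrices $N_1,N_2$, with $\im N_2\subseteq\cX$, such that every sequence with $r_0=0$ satisfies
\begin{equation}\label{eq:prop}
r_T=N_1\chi_T+\sum_{t=0}^{T-1}Z^{T-1-t}N_2\chi_t,\qquad T\ge1 .
\end{equation}
\end{lem}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\cX$. The linear maps $(I-\Pi)r_0$ and $\Pi r_1-Z\Pi r_0$ vanish when $\chi_0=0$, so they can be written as $N_1\chi_0$ and $N_2\chi_0$ with $\im N_2\subseteq\cX$. By shift invariance, $(I-\Pi)r_t=N_1\chi_t$ and $\Pi r_{t+1}=Z\Pi r_t+N_2\chi_t$ for all $t$.
\end{proof}

For a $Z$-invariant subspace $\cX$, put
\[
\gamma_T(\cX)=\Big(1+\sum_{k=0}^{T-1}\|Z^k|_{\cX}\|^2\Big)^{1/2}.
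\]
Let $\rho$ be the spectral radius of $Z|_\cX$, with $\rho=0$ if $\cX=\{0\}$. Let $\nu$ be the size of its largest Jordan block with an eigenvalue of modulus $\rho$. The Jordan form gives
\begin{equation}\label{eq:orders}
\gamma_T(\cX)\asymp\begin{cases}1,&\rho<1,\\ T^{\nu-1/2},&\rho=1,\\ T^{\nu-1}\rho^T,&\rho>1.\end{cases}
\end{equation}

\section{The Necessary and Sufficient Condition for Strict Vulnerability}\label{sec:strict}
Write $\|X\|_2=(\E\|X\|^2)^{1/2}$. Let $\cH$ be the closed linear span, in this norm, of the entries of all $\omega_k$. Let $\cH_t\subseteq\cH$ be the closed span of the entries of $s_k$, $k\le t$. For a random vector $X$ and $h\in\cH$, we abbreviate
\[
X[h]=\E[Xh].
\]

\begin{defn}
For an invertible system, define
\begin{align}
\cM&=\{q_0[h]:\ h\in\cH_0,\ \ z_k[h]=0\text{ for all }k<0,\ \ z_0[h]\in\im\Gamma^a\},\label{eq:M}\\
\cD&=\cV\cap(A\cM+\im B^a),\qquad \cR=\cD+Z\cD+\dots+Z^{n-1}\cD.\nonumber
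\end{align}
We call $\cR$ the \emph{covertly reachable subspace}.
\end{defn}

The variables $h$ in \eqref{eq:M} are known to the attacker and independent of everything that it can no longer change: the operator's past data and the present readings of the secure sensors. The space $\cM$ collects the state directions with which they are correlated. It can be computed by finite-dimensional linear algebra.

\begin{lem}\label{lem:pencil}
The space $\cM$ is obtained from the Kronecker form of the matrix pencil in Appendix~\ref{app:pencil}. Every vector of $\cM$ is attained in \eqref{eq:M} by an $h$ whose coefficients $\omega_k[h]$ decay exponentially as $k\to-\infty$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:pencil}.
\end{proof}

We next describe the inputs from which strictly stealthy attacks are built. Let $\cG_t$ be the space of all $h\in\cH_t$ for which some input $b$, vanishing before time $t$, satisfies
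\begin{equation}\label{eq:G}
\Delta z_k(b)=z_k[h]\qquad\text{for all }k\in\mathbb Z .
\end{equation}
To the operator, such an input looks like a change in the value of $h$. Let $\cG$ be the space of finite sums of elements of the $\cG_t$, $t\in\mathbb Z$, and put $\cG_{[0,t]}=\cG_0+\dots+\cG_t$ and $\cG_{[0,-1]}=\{0\}$. By Lemma~\ref{lem:inv}, for $h\in\cG$ the input in \eqref{eq:G} is unique and linear in $h$. We denote it by $b^h$ and set
\[
d_k(h)=\Delta q_k(b^h)-q_k[h].
\]

\begin{lem}\label{lem:elem}
1) If $h\in\cG_t$, then $d_{t+1}(h)\in\cD$ and $d_k(h)=Z^{k-t-1}d_{t+1}(h)\in\cR$ for all $k>t$.

2) Every vector of $\cD$ equals $d_1(h)$ for some $h\in\cG_0$ with exponentially decaying coefficients $\omega_k[h]$.
\end{lem}
\begin{proof}
By stationarity, take $t=0$. For $h\in\cH_0$ we have $w_k[h]=0$ for $k\ge0$ and $v_k[h]=0$ for $k\ge1$. Hence \eqref{eq:q} gives
\begin{equation}\label{eq:cov}
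q_{k+1}[h]=Aq_k[h]-AKz_k[h]\quad(k\ge0),\qquad z_k[h]=Cq_k[h]\quad(k\ge1).
\end{equation}

1) As $b^h$ vanishes before time $0$, we have $z_k[h]=0$ for $k<0$ and $z_0[h]=\Gamma^ay^a_0$. Thus $q_0[h]\in\cM$. Subtracting \eqref{eq:cov} from \eqref{eq:dq} shows that $d_1(h)=-Aq_0[h]+B^au^a_0$ and that $d_k(h)$ satisfies \eqref{eq:zero} for all $k\ge1$. The claim follows.

2) Write the vector as $d_1=-A\mu+B^au^a_0$ with $\mu\in\cM$, and take $h$ for $\mu$ from Lemma~\ref{lem:pencil}. Define $y^a_0$ by $\Gamma^ay^a_0=z_0[h]$. For $k\ge1$, use the input of \eqref{eq:zero} along $d_k=Z^{k-1}d_1$. By \eqref{eq:cov}, the solution of \eqref{eq:dq} is $\Delta z_k=z_k[h]$, with $\Delta q_k=0$ for $k\le0$ and $\Delta q_k=q_k[h]+d_k$ for $k\ge1$.
\end{proof}

The following lemma is the main step. It shows that a causal attack that preserves the second moments of the data can use no inputs other than the $b^h$.

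\begin{lem}\label{lem:rigid}
Let $a$ be an attack with $\E[z'_kz_j'^{\top}]=\E[z_kz_j^\top]$ for all $k,j\in\mathbb Z$. For every $t\ge0$:

1) Almost surely, $(a_0,\dots,a_t)$ lies in $\mathcal E_t=\{(b^h_0,\dots,b^h_t):h\in\cG_{[0,t]}\}$.

2) Every linear functional $\varphi$ of $(a_0,\dots,a_t)$ satisfies
\begin{equation}\label{eq:rigid}
\|\varphi(a)\|_2\le2\sup\{\varphi(b^h):\ h\in\cG_{[0,t]},\ \|h\|_2\le1\}.
\end{equation}
\end{lem}
\begin{proof}
Each $\Delta z_k=z'_k-z_k$ is square integrable, and by Lemma~\ref{lem:inv} so is each $a_k$. Fix $t$ and $\varphi$. By the same lemma, there is a linear functional $f$ of finitely many residues such that $\varphi(b)=f(\Delta z(b))$ for all inputs vanishing before time $0$. Put $\beta=\varphi(a)$, so that $f(z')=f(z)+\beta$.

Let $\hat\beta$ be the orthogonal projection of $\beta$ onto $\cH$. By Gaussianity, an element of $\cH$ orthogonal to $\cH_t$ is independent of $(s_k)_{k\le t}$ and the private randomness taken together, and hence of $\beta$. Therefore $\hat\beta\in\cH_t$.

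Expanding $\E[z'_kf(z')]=\E[z_kf(z)]$ gives $\E[z_k\beta]+\E[\Delta z_k\,f(z')]=0$. Define a deterministic input by $b_k=-\E[a_kf(z')]$. Since \eqref{eq:dq} is linear, this identity reads
\begin{equation}\label{eq:key1}
z_k[\hat\beta]=\Delta z_k(b)\qquad\text{for all }k\in\mathbb Z .
\end{equation}
Applying $f$ to \eqref{eq:key1} yields $\E[\beta f(z)]=\varphi(b)$. The definition of $b$ yields $\varphi(b)=-\E[\beta f(z)]-\E\beta^2$. Together,
\begin{equation}\label{eq:key2}
\E\beta^2=-2\varphi(b).
\end{equation}

We now use induction on $t$. Assume 1) for $t-1$, which is no assumption when $t=0$. Since $\mathcal E_{t-1}$ is a finite-dimensional linear space, it contains $(b_0,\dots,b_{t-1})$. So there is a $g\in\cG_{[0,t-1]}$ such that $b-b^g$ vanishes before time $t$. We have $\hat\beta-g\in\cH_t$ and, by \eqref{eq:key1}, $z_k[\hat\beta-g]=\Delta z_k(b-b^g)$ for all $k$. This says that $\hat\beta-g\in\cG_t$. Hence
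\[
\hat\beta\in\cG_{[0,t]},\qquad b=b^{\hat\beta},\qquad \|\beta\|_2^2=2\varphi(b^{-\hat\beta}),
\]
the last by \eqref{eq:key2}. As $\|\hat\beta\|_2\le\|\beta\|_2$, this proves \eqref{eq:rigid} for $t$. Applying \eqref{eq:rigid} to a basis of the functionals that vanish on $\mathcal E_t$ proves 1) for $t$.
\end{proof}

It remains to bound the right side of \eqref{eq:rigid}. This needs an argument, because the spaces $\cG_t$ are in general not orthogonal, and a sum of small norm may have large terms.

\begin{lem}\label{lem:gain}
For all $T\ge1$ and $h\in\cG_{[0,T-1]}$, we have $\|\Delta q_T(b^h)\|\le\kappa\,\gamma_T(\cR)\|h\|_2$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:strict}
Consider the stationary Gaussian loop of Section~\ref{sec:problem} and any rational observation $s$. The system is strictly vulnerable if and only if one of the following holds:

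1) it is not invertible;

2) it is invertible and $Z|_{\cR}$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$.

\noindent Moreover, for an invertible system and every $p\in(0,1)$,
\begin{equation}\label{eq:main}
1+J_T(0,p)\ \asymp\ 1+\sup_{a\ \text{strictly stealthy}}\|\Delta e_T\|_2\ \asymp\ \gamma_T(\cR),
\end{equation}
and a single linear Gaussian attack attains this order for all $T$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:noninv}, we may assume that the system is invertible.

{\bf Necessity and upper bound:} Let $a$ be strictly stealthy. Each entry of $\Delta q_T$ is a linear functional of $(a_0,\dots,a_{T-1})$, so Lemmas~\ref{lem:rigid} and~\ref{lem:gain} give $\|\Delta q_T\|_2\le\kappa\gamma_T(\cR)$. Also, $\|\Delta z_T\|_2\le2\|z_0\|_2$. Hence $\|\Delta e_T\|_2\le\kappa\gamma_T(\cR)$, and $J_T(0,p)\le\kappa\gamma_T(\cR)/\sqrt p$ by Chebyshev's inequality. If $Z|_\cR$ is stable, these bounds are uniform in $T$.

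{\bf Sufficiency and lower bound:} If $\cD=\{0\}$, then $\gamma_T(\cR)=1$ and there is nothing to prove. Otherwise, use Lemma~\ref{lem:elem}.2 to choose $h^1_0,\dots,h^l_0\in\cG_0$, with exponentially decaying coefficients, such that the columns of $D=[d_1(h^1_0)\ \cdots\ d_1(h^l_0)]$ span $\cD$. Let $h^i_t\in\cG_t$ be their time shifts, and put $H_t=(h^1_t,\dots,h^l_t)^\top$.

The stationary process $H$ has a bounded spectral density $S_H$, which we normalize to be $I$ for standard white noise. Fix $\alpha>0$ with $\alpha S_H\preceq I$. The attacker privately draws a stationary zero-mean Gaussian process $\zeta$ with spectral density $2\alpha I-\alpha^2S_H$, and injects
\begin{equation}\label{eq:attack}
a=\sum_{t\ge0}\sum_{i=1}^l\theta^i_t\,b^{h^i_t},\qquad \theta_t=-\alpha H_t+\zeta_t .
\end{equation}
Only terms with $t\le k$ contribute to $a_k$, so this is a causal attack. The process $\theta$ is white with covariance $2\alpha I$.

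Let $G_{k,t}=\E[z_kH_t^\top]$, which is zero for $t>k$. By \eqref{eq:G}, $z'_k=z_k+\sum_{t\ge0}G_{k,t}\theta_t$. Since $\E[z_k\theta_t^\top]=-\alpha G_{k,t}$,
\[
\E[z'_kz_j'^\top]=\E[z_kz_j^\top]+(-\alpha-\alpha+2\alpha)\sum_{t\ge0}G_{k,t}G_{j,t}^\top=\E[z_kz_j^\top].
\]
Both processes are zero-mean Gaussian, so the attack is strictly stealthy.

By Lemma~\ref{lem:elem}.1,
\[
\Delta e_T=\sum_{t=0}^{T-1}Z^{T-1-t}D\theta_t+\sum_{t=0}^{T-1}\E[q_TH_t^\top]\theta_t-K\Delta z_T .
\]
The last two terms are bounded in $\|\cdot\|_2$, because $\E[q_TH_t^\top]$ decays exponentially in $T-t$. The first has mean square at least $2\alpha\sum_{k<T}\|Z^kD\|^2$. Every unit vector of $\cR$ has the form $\sum_{j<n}Z^jDc_j$ with uniformly bounded $c_j$, and $Z^kZ^jD=Z^jZ^kD$. Therefore $\|Z^k|_\cR\|\le\kappa\|Z^kD\|$, and so
\[
\gamma_T(\cR)\le\kappa(1+\|\Delta e_T\|_2).
\]
Finally, $\Delta e_T$ is zero-mean Gaussian, and its standard deviation in some direction is at least $\|\Delta e_T\|_2/\sqrt n$. Bounding the density in that direction gives $\mathbb P(\|\Delta e_T\|<r)\le r\sqrt n/\|\Delta e_T\|_2$. Hence $J_T(0,p)\ge(1-p)\|\Delta e_T\|_2/\sqrt n$, which completes \eqref{eq:main}. Under condition 2), $\gamma_T(\cR)\to\infty$, and the same estimate shows that $\|\Delta e_T\|\to\infty$ in probability.
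\end{proof}

\begin{rem}
The upper bound used only the second moments of $z'$. An attacker who has to match only the autocovariance of the residue can do no better, in order of growth, than one who has to match its whole law.
\end{rem}

For the most common observations, $\cM$ has a closed form. Let $P\succ0$ be the stabilizing solution of the Kalman filter Riccati equation \cite{Anderson1979}, written as
\begin{equation}\label{eq:ric}
P=AP_*A^\top+\Sigma_w,\qquad P_*=(I-K_*C)P,\qquad K_*=PC^\top(CPC^\top+\Sigma_v)^{-1},
\end{equation}
and let $F=(I-K_*C)A$. The deployed gain $K$ need not equal $K_*$.

\begin{cor}\label{cor:explicit}
Let the system be invertible.

1) If $s=0$, then $\cR=\{0\}$, and the system is not strictly vulnerable.

2) Let $s_t=(z_t,\ C_ex_t+v^e_t)$, where $v^e$ is white Gaussian noise independent of $(w,v)$. The choice $C_e=0$, $v^e=0$ is the case $s=z$. Then
\begin{equation}\label{eq:Mexp}
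\cM=K_*\im\Gamma^a+\im\begin{bmatrix}P_*C_e^\top&FP_*C_e^\top&\cdots&F^{n-1}P_*C_e^\top\end{bmatrix}.
\end{equation}

3) If, in case 2), the pair $(F,P_*C_e^\top)$ is controllable, then $\gamma_T(\cR)\asymp\gamma_T(\cV)$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

\begin{rem}
Part 1) shows that the criterion of \cite[Theorem~1]{Sui2021} is exact for attackers that observe nothing, even if they randomize. Formula \eqref{eq:Mexp} does not involve the covariance of $v^e$. An arbitrarily noisy private sensor therefore gives the same order of growth as a perfect one, although the constants differ.
\end{rem}

\section{The Necessary and Sufficient Condition for Vulnerability}\label{sec:vul}
For $\epsilon>0$, deterministic attacks already reach the whole zero dynamics. The attack below shows the operator a fictitious healthy trajectory, a device also used in \cite{Khazraei2023}.

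\begin{lem}\label{lem:fake}
Let $f_0,f_1,\ldots\in\cV$, $d_0=0$ and $d_{k+1}=Zd_k+f_k$. Consider the deterministic attack given by $B^au^a_k=Zd_k-Ad_k$ and $\Gamma^ay^a_k=-Cd_k$. Then
\[
\sup_k\big(\|\Delta z_k\|+\|\Delta e_k-d_k\|\big)\le\kappa\sup_k\|f_k\|,
\]
and the total variation distance between the laws of $z'$ and $z$ is at most $\frac12\big(\sum_kf_k^\top\Sigma_w^{-1}f_k\big)^{1/2}$.
\end{lem}
\begin{proof}
By \eqref{eq:dq}, $r_k=\Delta q_k-d_k$ satisfies $r_0=0$, $\Delta z_k=Cr_k$ and $r_{k+1}=(A-AKC)r_k-f_k$. Stability of $A-AKC$ gives the first claim. Comparing with \eqref{eq:q}, we see that $z'$ is the residue of the healthy loop with $w_k$ replaced by $w_k-f_k$ for $k\ge0$. The Kullback--Leibler divergence between the two noise laws is $\frac12\sum_kf_k^\top\Sigma_w^{-1}f_k$. Pinsker's inequality gives the second claim.
\end{proof}

\begin{thm}\label{thm:vul}
Consider the loop of Section~\ref{sec:problem}, any rational observation $s$, and any $\epsilon\in(0,1)$. The system is $\epsilon$-vulnerable if and only if it is not invertible or $Z$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. For an invertible system, $p\in(\epsilon,1)$ and $\delta>0$,
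\begin{equation}\label{eq:vul}
1+J_T(\epsilon,p)\asymp\gamma_T(\cV),\qquad 1+J^{\rm res}_T(\delta)\asymp1+\sum_{k=0}^{T-1}\|Z^k\| .
\end{equation}
\end{thm}
\begin{proof}
Again we may assume invertibility.

{\bf Necessity and upper bounds:} By Lemma~\ref{lem:inv}.1, Lemma~\ref{lem:prop} applies to $\cX=\cV$, $r_t=\Delta q_t(b)$ and $\chi_t=(\Delta z_t(b),\dots,\Delta z_{t+n}(b))$, where $b$ ranges over all inputs. Hence every attack satisfies
\[
\Delta e_T=\sum_{k=0}^{T+n}\Lambda_{T,k}\Delta z_k,\qquad \sum_{k=0}^{T+n}\|\Lambda_{T,k}\|^j\le\kappa\Big(1+\sum_{k<T}\|Z^k\|^j\Big)\quad(j=1,2),
\]
with fixed matrices $\Lambda_{T,k}$. The case $j=1$ bounds $J_T^{\rm res}$. Put $\Lambda_T(z)=\sum_k\Lambda_{T,k}z_k$. As $z$ has a bounded spectral density, $\|\Lambda_T(z)\|_2\le\kappa\gamma_T(\cV)$. For an $\epsilon$-stealthy attack it follows that
\[
\mathbb P(\|\Delta e_T\|\ge r)\le\mathbb P(\|\Lambda_T(z')\|\ge r/2)+\mathbb P(\|\Lambda_T(z)\|\ge r/2)\le\epsilon+\kappa\gamma_T(\cV)^2/r^2 .
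\]
Thus $J_T(\epsilon,p)\le\kappa\gamma_T(\cV)/\sqrt{p-\epsilon}$, which is bounded when $Z$ is stable.

{\bf Lower bounds:} We may assume $\cV\ne\{0\}$. Fix $j\in\{1,2\}$, $T$, and an orthonormal basis of $\cV$. Some matrix position $(i,i')$ satisfies $\sum_{k<T}|(Z^k)_{ii'}|^j\ge n^{-2}\sum_{k<T}\|Z^k\|^j$. In Lemma~\ref{lem:fake}, take $f_k=0$ for $k\ge T$, and let $f_0,\dots,f_{T-1}$ be multiples of the $i'$th basis vector. Choose them to give equality in H\"older's inequality for the $i$th coordinate of $d_T=\sum_{k<T}Z^{T-1-k}f_k$, subject to $\sup_k\|f_k\|\le\tau$ if $j=1$, and to $\sum_k\|f_k\|^2\le\tau^2$ if $j=2$. Then $\|d_T\|\ge\tau(n^{-2}\sum_{k<T}\|Z^k\|^j)^{1/j}$. For a small $\tau>0$ independent of $T$, the attack meets the respective stealthiness constraint. Since $\Delta e_T-d_T$ is bounded, \eqref{eq:vul} follows.

{\bf Sufficiency:} Let $\ell$ be a nonzero linear functional on $\cV$ with $\ell Z=\lambda\ell$ and $|\lambda|\ge1$. If $\lambda$ is real, take $\ell$ real. Otherwise $\ell(\cV)=\mathbb C$, because $\ell(\cV)$ is a nonzero real subspace invariant under multiplication by $\lambda$. In either case there are $f_k\in\cV$ with
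\[
\ell f_k=\frac{\tau}{k+1}\Big(\frac{\lambda}{|\lambda|}\Big)^{k+1},\qquad\|f_k\|\le\frac{\kappa\tau}{k+1}.
\]
For small $\tau$, the attack of Lemma~\ref{lem:fake} is $\epsilon$-stealthy and has $\|\Delta z_k\|\le\delta$ for all $k$. Since $|\ell d_T|=\tau\sum_{k<T}|\lambda|^{T-k-1}/(k+1)\to\infty$, we get $\|\Delta e_T\|\to\infty$.
\end{proof}

\begin{rem}
Theorem~2 of \cite{Sui2021} has three conditions. The first two ask for a nonzero, possibly complex, vector $v$ with $Av+B^au=\lambda v$ and $Cv=\Gamma^ay$ for some $u$, $y$ and $|\lambda|\ge1$. For an invertible system this means $Zv=\lambda v$. The third asks that $v$ be reachable for $(A-KCA,\,G)$, where $G=[\,(I-KC)B^a\ \ -K\Gamma^a\,]$. It follows from the first two, since
\[
v=(\lambda I-A+KCA)^{-1}G\begin{bmatrix}u\\-\lambda y\end{bmatrix}
\]
and the inverse is a polynomial in the stable matrix $A-KCA$. Thus Theorem~\ref{thm:vul} recovers that criterion, extends it to all detectors and all causal attacks, and adds the growth rates. Reachability is a real restriction only at $\epsilon=0$, where it takes the form in Theorem~\ref{thm:strict}.
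\end{rem}

\begin{rem}
The estimate for $J^{\rm res}_T$ does not involve the noise, so it holds for every noise law allowed in \cite{Sui2021}. Its order is given by \eqref{eq:orders} for $\cX=\cV$, with $T^{\nu}$ in place of $T^{\nu-1/2}$.
\end{rem}

\section{A Performance Bound under Strictly Stealthy Attacks}\label{sec:bound}
In the directions orthogonal to $\cR$, the deviation of the state is bounded by the healthy fluctuations alone. This holds even if the system is strictly vulnerable.

\begin{thm}\label{thm:bound}
Let the system of Section~\ref{sec:problem} be invertible.

1) For every rational observation, every strictly stealthy attack, every $\ell\perp\cR$ and every $T\ge1$,
\[
\E(\ell^\top\Delta x_T)^2\le4\,\E(\ell^\top x_0)^2 .
\]
No smaller constant is valid for all systems.

2) Let $s=z$, and let $h^1_t,\dots,h^l_t$ be an orthonormal basis of $\cG_t$. The attack
\[
a^*=-2\sum_{t\ge0}\sum_{i=1}^lh^i_t\,b^{h^i_t}
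\]
is strictly stealthy. For every $T$, it maximizes $\E[\Delta e_T\Delta e_T^\top]$ in the positive semidefinite order among all strictly stealthy attacks.
\end{thm}
\begin{proof}
1) The vector $\Delta x_T=\Delta q_T+\Delta\bar x_T$ is a linear function of $(a_0,\dots,a_{T-1})$. Let $h\in\cG_{[0,T-1]}$. As $\bar x$ is a stable filter of $z$, \eqref{eq:G} gives $\Delta\bar x_T(b^h)=\bar x_T[h]$. Hence $\Delta x_T(b^h)=x_T[h]+d_T(h)$, with $d_T(h)\in\cR$ by Lemma~\ref{lem:elem}. It follows that $\ell^\top\Delta x_T(b^h)=\ell^\top x_T[h]\le\|\ell^\top x_0\|_2\|h\|_2$, and \eqref{eq:rigid} gives the bound.

For sharpness, take a scalar plant with $|A|<1$, $C=B^a=1$, $K=L=0$, no sensor attack, and $s=(z,x)$. Then $\cV=\cR=\{0\}$. Let $h=x_0-\E[x_0\mid z_k,\,k\le0]$, and inject only $u^a_0=-2Ah$. The effect on the data is to replace $h$ by $-h$. This preserves their law, because $h$ is symmetric and independent of $(z_k)_{k\le0}$ and the later noises. We have $\E\Delta x_1^2=4A^2P_*$, and $P_*\to\E x_0^2$ as $\Sigma_v\to\infty$. Now let $A\to1$.

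2) An element of $\cG_t$ is uncorrelated with $z_k$ for $k<t$. When $s=z$, it therefore lies in $\cH_t\ominus\cH_{t-1}$, so the spaces $\cG_t$ are finite-dimensional and mutually orthogonal. Under $a^*$ we have $z'_k=z_k-2\sum_{t,i}z_k[h^i_t]\,h^i_t$. This is the image of $z_k$ under a fixed orthogonal reflection of $\cH$, so $z'$ has the law of $z$. For any linear functional $\varphi$ of $(a_0,\dots,a_T)$,
\[
\E\varphi(a^*)^2=4\sum_{t=0}^T\sum_{i=1}^l\varphi(b^{h^i_t})^2,
\]
which is the square of the right side of \eqref{eq:rigid} for $t=T$. Apply this to $\varphi=\ell^\top\Delta e_T$ for every $\ell\in\mathbb R^n$.
\end{proof}

\begin{rem}
When all sensors and no actuators are attacked, $a^*$ is the sign change of the Kalman innovation found in \cite{Guo2017}. Part 2) extends it to arbitrary invertible channels and compares it with all law-preserving attacks, including nonlinear ones.
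\end{rem}

\section{Examples}\label{sec:ex}
In all examples $C=\Sigma_v=I$ and no actuator is attacked, so the system is invertible and $P_*=K_*=I-(P+I)^{-1}$. By \cite[Theorem~1]{Sui2021}, none of these systems can be destabilized with $\Delta z=0$. We write $\mathbf e_i$ for the canonical basis vectors. Cases 1)--4) use the double integrator of \cite{Sui2021}, with $A=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $B=\mathbf e_1$.

1) $\Gamma^a=I$ and $s=z$. Here $\cV=\cM=\cR=\mathbb R^2$ and $Z=A$, so the system is strictly vulnerable.

2) $\Gamma^a=\mathbf e_2$, $\Sigma_w=I$ and $s=z$. Now $\cV=\operatorname{span}(\mathbf e_2)$ and $Z=1$. By \eqref{eq:Mexp}, $\cD\neq\{0\}$ holds exactly when $K_*\mathbf e_2$ is parallel to $\mathbf e_2$, that is, when $K_*$ and $P$ are diagonal. In that case \eqref{eq:ric} would give $0=P_{12}=(K_*)_{11}>0$. Hence $\cR=\{0\}$. The system is $\epsilon$-vulnerable for every $\epsilon\in(0,1)$, but not strictly vulnerable.

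3) As in 2), but the attacker also has its own noisy sensor for the first state, so $C_e=\mathbf e_1^\top$. Then $\cM$ contains $K_*\mathbf e_1$ and $K_*\mathbf e_2$, and $\cR=\cV$. The system is strictly vulnerable, however noisy this sensor is.

4) As in 2), but $\Sigma_w=\frac23\left[\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right]$. Then $P=2I$ solves \eqref{eq:ric}, so $K_*=\frac23I$ and $\cR=\cV$. A change of the noise covariance alone has made the system strictly vulnerable.

5) Take the triple integrator with $B=\mathbf e_1$, $\Gamma^a=[\mathbf e_2\ \mathbf e_3]$, $s=z$ and
\[
A=\begin{bmatrix}1&0&0\\1&1&0\\0&1&1\end{bmatrix},\qquad P=\begin{bmatrix}6&1&0\\1&6&0\\0&0&6\end{bmatrix},\qquad\Sigma_w=P-AK_*A^\top .
\]
We have $\Sigma_w\succ0$, because $P\succeq5I$, $K_*\prec I$ and $\|A\|\le2$. On $\cV=\operatorname{span}(\mathbf e_2,\mathbf e_3)$, the map $Z$ is a Jordan block of size two with eigenvalue one. The first entry of $K_*\mathbf e_2$ is $1/48$, and $K_*\mathbf e_3$ is parallel to $\mathbf e_3$. Hence $\cR=\operatorname{span}(\mathbf e_3)$.

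Theorems~\ref{thm:strict} and~\ref{thm:vul} give the following orders of growth.
\begin{center}
\begin{tabular}{l|ccccc}
 & Case 1 & Case 2 & Case 3 & Case 4 & Case 5\\\hline
Bounded residue & $T^2$ & $T$ & $T$ & $T$ & $T^2$\\
$0<\epsilon<1$ & $T^{3/2}$ & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$ & $T^{3/2}$\\
$\epsilon=0$ & $T^{3/2}$ & bounded & $T^{1/2}$ & $T^{1/2}$ & $T^{1/2}$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}
We have characterized the stationary linear Gaussian loops that a causal attacker with a given linear observation can destabilize while evading every detector. A non-invertible system can always be destabilized. For an invertible one, the answer and the growth rate of the error are determined by the zero dynamics: on all of $\cV$ if any positive detection advantage is tolerated, and on the covertly reachable subspace $\cR$ if none is. Only in the second case do the noise covariances and the attacker's observation affect the answer. The proof for that case uses Gaussianity in both directions, and other noise laws remain open.

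\appendices
\section{Proof of Lemma~\ref{lem:pencil}}\label{app:pencil}
\emph{Step 1: the attacker's innovations.} Let $\mathsf P_t$ be the orthogonal projector onto $\cH_t$. Let the entries of $\eta_0$ be an orthonormal basis of $\cH_0\ominus\cH_{-1}$, and let $\eta_t$ be its time shifts. The space $\cH_t$ lies in the closed span of $(\omega_k)_{k\le t}$, so $\bigcap_t\cH_t=\{0\}$. Hence the entries of $(\eta_k)_{k\le t}$ form an orthonormal basis of $\cH_t$.

The signal $\eta$ is rational. To see this, take a stable realization $\sigma_{t+1}=A_s\sigma_t+B_s\omega_t$, $s_t=C_s\sigma_t+D_s\omega_t$, and put $\tilde\sigma_t=\sigma_t-\mathsf P_{t-1}\sigma_t$. Then $\eta_t$ is a fixed linear function of $C_s\tilde\sigma_t+D_s\omega_t$, and
\[
\tilde\sigma_{t+1}=A_s\tilde\sigma_t+B_s\omega_t-\E[\sigma_{t+1}\eta_t^\top]\eta_t=\tilde A\tilde\sigma_t+\tilde B\omega_t
\]
for constant matrices $\tilde A,\tilde B$. The coefficients $\tilde A^k\tilde B$ of $\tilde\sigma_t$ on $\omega_{t-1-k}$ are square summable. Thus $\tilde A$ is stable on the reachable subspace of $(\tilde A,\tilde B)$, as required.

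We may therefore fix a joint realization, with $\bar A$ stable:
\[
\xi_{t+1}=\bar A\xi_t+\bar B\omega_t,\quad z_t=C_z\xi_t+D_z\omega_t,\quad q_t=C_q\xi_t+D_q\omega_t,\quad\eta_t=C_\eta\xi_t+D_\eta\omega_t .
\]
Any $h\in\bigcup_t\cH_t$ can be written as $h=\sum_kc_k^\top\eta_k$, with $\sum_k\|c_k\|^2=\|h\|_2^2$. Put
\begin{equation}\label{eq:pi}
\pi_k=\sum_{j\ge k}(\bar A^\top)^{j-k}C_\eta^\top c_j .
\end{equation}
The realization gives
\begin{equation}\label{eq:rec}
\pi_k=\bar A^\top\pi_{k+1}+C_\eta^\top c_k,\qquad\omega_k[h]=D_\eta^\top c_k+\bar B^\top\pi_{k+1},\qquad\xi_{k+1}[h]=\bar A\xi_k[h]+\bar B\omega_k[h].
\end{equation}

\emph{Step 2: the pencil.} Let $h\in\cH_0$, so that $\pi_1=0$. For $j\ge0$, put $\psi_j=(\xi_{-j}[h],\pi_{1-j},c_{-j})$. Then $\omega_{-j}[h]$, $z_{-j}[h]$ and $q_{-j}[h]$ are fixed linear functions of $\psi_j$. The recursions \eqref{eq:rec}, together with $z_k[h]=0$ for $k<0$, read $E_1\psi_{j+1}=E_0\psi_j$ for $j\ge0$, where
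\[
E_1=\begin{bmatrix}\bar A&\bar B\bar B^\top&\bar BD_\eta^\top\\0&I&0\\C_z&D_z\bar B^\top&D_zD_\eta^\top\end{bmatrix},\qquad
E_0=\begin{bmatrix}I&0&0\\0&\bar A^\top&C_\eta^\top\\0&0&0\end{bmatrix}.
\]
Conversely, every square-summable solution with $\pi_1=0$ arises in this way from $h=\sum_{k\le0}c_k^\top\eta_k$. Its second block agrees with \eqref{eq:pi} by recursion. Its first block differs from $\xi_k[h]$ by a bounded solution of $\xi_{k+1}=\bar A\xi_k$ on the negative half-line, which is zero because $\bar A$ is stable.

Let $\Psi$ be the space of initial values $\psi_0$ of square-summable solutions. Then $\cM$ is the image, under the linear map $\psi_0\mapsto q_0[h]$, of the subspace of $\Psi$ on which $\pi_1=0$ and $z_0[h]\in\im\Gamma^a$.

\emph{Step 3: the space $\Psi$.} In the Kronecker canonical form of $\lambda E_1-E_0$ \cite[Ch.~XII]{Gantmacher1959}, the equation splits into independent blocks. On a Jordan block with a finite eigenvalue $\lambda$, a nonzero solution is square summable exactly when $|\lambda|<1$, and it then decays exponentially. On blocks with an infinite eigenvalue, and on blocks with more equations than unknowns, the only solution on $j\ge0$ is zero. A block with more unknowns than equations is a shift register with a free input, so every initial value can be brought to zero in finitely many steps.

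Hence $\Psi$ is the sum of the coordinate spaces of the stable Jordan blocks and of the shift registers, and every $\psi_0\in\Psi$ starts an exponentially decaying solution. For real $\psi_0$ we may take the real part of that solution. By \eqref{eq:rec}, the coefficients $\omega_k[h]$ of the corresponding $h$ decay exponentially. \hfill$\square$

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
We use the notation of Appendix~\ref{app:pencil}. For $h\in\cG$, define
\[
\chi_t(h)=\big(z_t[h],\dots,z_{t+n}[h],\ q_t[\mathsf P_{t-1}h],\ \pi_t\big).
\]
We have $z_t[h]=\sum_k\E[z_t\eta_k^\top]c_k$ and $q_t[\mathsf P_{t-1}h]=\sum_{k<t}\E[q_t\eta_k^\top]c_k$. Together with \eqref{eq:pi}, this shows that $\chi(h)$ is the convolution of $(c_k)$ with a fixed exponentially decaying kernel. By Young's inequality,
\begin{equation}\label{eq:young}
\sum_t\|\chi_t(h)\|^2\le\kappa\|h\|_2^2 .
\end{equation}
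The sequences $(\Delta q_t(b^h),\chi_t(h))_{t\in\mathbb Z}$, $h\in\cG$, form a linear space closed under time shifts. We verify the hypothesis of Lemma~\ref{lem:prop} for $\cX=\cR$.

Suppose that $\chi_t(h)=0$. By \eqref{eq:G} and Lemma~\ref{lem:inv}.1, $\Delta q_t(b^h)\in\cV$ and $\Delta q_{t+1}(b^h)=Z\Delta q_t(b^h)$. It remains to show that $\Delta q_t(b^h)\in\cR$. Put $g=\mathsf P_{t-1}h$.

For $k<t\le j$ we have $\E[z_k\eta_j^\top]=\E[z_k\xi_t^\top](\bar A^\top)^{j-t}C_\eta^\top$. Hence
\[
z_k[h-g]=\E[z_k\xi_t^\top]\pi_t=0\qquad(k<t).
\]
For $k\ge t$ we have $w_k[g]=0$ and $v_k[g]=0$. Since $q_t[g]=0$, \eqref{eq:q} gives $z_k[g]=0$ for all $k\ge t$.

Let $\tilde b$ be the input that equals $b^h$ before time $t$ and then follows \eqref{eq:zero} from the state $\Delta q_t(b^h)\in\cV$. Its residue response is $z_k[h]$ for $k<t$ and zero afterwards. Thus $\Delta z_k(\tilde b)=z_k[g]$ for all $k$.

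Write $h=h^-+h^+$, where $h^-$ is a finite sum of elements of $\cG_k$ with $k<t$, and $h^+$ is one with $k\ge t$. Before time $t$ we have $b^{h^-}=b^h=\tilde b$. Also $g-h^-\in\cH_{t-1}$, and $z_k[g-h^-]=\Delta z_k(\tilde b-b^{h^-})$ for all $k$. Therefore $g-h^-\in\cG_{t-1}$. So $g$ is a finite sum of elements of $\cG_k$ with $k<t$, and $b^g=\tilde b$. By Lemma~\ref{lem:elem}.1,
\[
\Delta q_t(b^h)=\Delta q_t(b^g)=q_t[g]+d_t(g)=d_t(g)\in\cR .
\]

Lemma~\ref{lem:prop} now applies. For $h\in\cG_{[0,T-1]}$ we have $\Delta q_0(b^h)=0$, and the claim follows from \eqref{eq:prop}, the Cauchy--Schwarz inequality and \eqref{eq:young}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}
1) If $s=0$, then $\cM=\{0\}$ and $\cD=\cV\cap\im B^a=\{0\}$.

2) The stationary Kalman predictor for \eqref{eq:q} is
\[
\check q_{t+1}=A\check q_t-AKz_t+AK_*\iota_t,\qquad\iota_t=z_t-C\check q_t .
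\]
The maps $z\mapsto\iota$ and $\iota\mapsto z$ are causal, with the stable state matrices $A-AK_*C$ and $A-AKC$. Thus $z$ and the white noise $\iota$ span the same past. The filtering error $\tilde q_t=q_t-\check q_t-K_*\iota_t$ is orthogonal to $(z_k)_{k\le t}$, has covariance $P_*$, and satisfies
\[
\tilde q_{t+1}=F\tilde q_t+(I-K_*C)w_t-K_*v_{t+1}.
\]

The variables $h\in\cH_0$ that are uncorrelated with $(z_k)_{k<0}$ are exactly $h=c^\top\iota_0+h'$, where $c$ is arbitrary and $h'\in\cH_0$ is uncorrelated with $(z_k)_{k\le0}$. For them,
\[
z_0[h]=(CPC^\top+\Sigma_v)c,\qquad q_0[h]=K_*z_0[h]+\tilde q_0[h'].
\]
Under the constraint $z_0[h]\in\im\Gamma^a$, the first term ranges over $K_*\im\Gamma^a$. Since $\tilde q_0$ is orthogonal to $(z_k)_{k\le0}$, the second ranges over $\{\tilde q_0[g]:g\in\cH_0\}$. This space is spanned by the columns of
\[
\E[\tilde q_0(C_ex_{-j}+v^e_{-j})^\top]=\E[\tilde q_0\tilde q_{-j}^\top]C_e^\top=F^jP_*C_e^\top,\qquad j\ge0,
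\]
where we used that $x_{-j}-\tilde q_{-j}$ is a linear function of $(z_k)_{k\le-j}$. The Cayley--Hamilton theorem gives \eqref{eq:Mexp}.

3) Here $\cM=\mathbb R^n$, so $Z\cV\subseteq\cV\cap(\im A+\im B^a)=\cD\subseteq\cR$. Hence $\|Z^{k+1}\|\le\|Z\|\,\|Z^k|_\cR\|$, and $\gamma_T(\cR)\le\gamma_T(\cV)\le\kappa\gamma_T(\cR)$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Pasqualetti2013} F. Pasqualetti, F. D\"orfler and F. Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{Teixeira2015} A. Teixeira, I. Shames, H. Sandberg and K. H. Johansson, ``A secure control framework for resource-limited adversaries,'' \emph{Automatica}, vol. 51, 2015.
\bibitem{Mo2010} Y. Mo and B. Sinopoli, ``False data injection attacks in control systems,'' in \emph{First Workshop on Secure Control Systems}, 2010.
\bibitem{Hu2018} L. Hu, Z. Wang, Q.-L. Han and X. Liu, ``State estimation under false data injection attacks: Security analysis and system protection,'' \emph{Automatica}, vol. 87, 2018.
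\bibitem{Zhang2020} T.-Y. Zhang and D. Ye, ``False data injection attacks with complete stealthiness in cyber-physical systems: A self-generated approach,'' \emph{Automatica}, vol. 120, 2020.
\bibitem{Sui2021} T. Sui, Y. Mo, D. Marelli, X. Sun and M. Fu, ``The vulnerability of cyber-physical system under stealthy attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021. arXiv:2002.01557.
\bibitem{Sun2022} D. Sun, M. Cho and I. Hwang, ``On attack detection and identification for the cyber-physical system using lifted system model,'' arXiv:2212.04396, 2022.
\bibitem{Bai2017} C.-Z. Bai, F. Pasqualetti and V. Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol. 82, 2017.
\bibitem{Marelli2020} D. Marelli, T. Sui, M. Fu and R. Lu, ``Statistical approach to detection of attacks for stochastic cyber-physical systems,'' arXiv:2001.11654, 2020.
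\bibitem{Khazraei2023} A. Khazraei and M. Pajic, ``Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks,'' arXiv:2310.04516, 2023.
\bibitem{Satchidanandan2018} B. Satchidanandan and P. R. Kumar, ``On the operational significance of the securable subspace for partially observed linear stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.
\bibitem{Zhou2026} H. Zhou and R. Hu, ``Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach,'' arXiv:2605.05545, 2026.
\bibitem{Guo2017} Z. Guo, D. Shi, K. H. Johansson and L. Shi, ``Optimal linear cyber-attack on remote state estimation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 4, 2017.
\bibitem{Guo2019} Z. Guo, D. Shi, K. H. Johansson and L. Shi, ``Worst-case innovation-based integrity attacks with side information on remote state estimation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, 2019.
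\bibitem{Mairaj2026} Q. Mairaj ud din, S. G. Bhatti and Q. Ahmed, ``Distribution-free budgeted stealthy attack scheduling for remote state estimation,'' arXiv:2609.21148, 2026.
\bibitem{Trentelman2001} H. L. Trentelman, A. A. Stoorvogel and M. Hautus, \emph{Control Theory for Linear Systems}. Springer, 2001.
\bibitem{Anderson1979} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{Gantmacher1959} F. R. Gantmacher, \emph{The Theory of Matrices}, vol. 2. Chelsea, 1959.
\end{thebibliography}
\end{document}
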